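# Lossless and near-optimal verification of multiple drafts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In speculative decoding, a cheap model proposes $K$ continuations of a text, and a verifier keeps as many tokens as it can while preserving the law of a target model. For $K\ge2$, the best verifier is known only through an exponentially large linear program, whose input includes target probabilities that the decoder never computes. We determine how much of this optimum can be reached from the probabilities along the drafts alone. The worst-case fraction is exactly $1-(1-1/K)^K>1-1/e$. It is attained by a linear-time algorithm built on the truncated importance weights of Retrace, while the main existing methods can fall to a fraction $1/K$. Over a whole generation, the algorithm makes at most twice as many target calls, in expectation, as any lossless scheme with $K$ drafts. With long drafts, each call covers about $1+\frac12+\dots+\frac1K$ nats of divergence between the two models.

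---

Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) is an off-policy problem. Trajectories come from a draft model $\mu$, the output must follow a target model $\pi$, and we must decide how far each trajectory can be trusted.

For one draft, block verification is the best rule in a single round (Sun et al., 2025). For several drafts of one token, Sun et al. (2023) gave a $(1-1/e)$-approximation, and the optimum has since been characterized (Khisti et al., 2025; Hu et al., 2025). The general case has several drafts of several tokens. Thomas, Hidary and Pal (2026) expressed its optimum as a linear program, observed that probabilities *off* the drafted paths can help, and proposed a greedy approximation. This leaves open what a verifier can guarantee from the probabilities it actually has. To our knowledge, no fraction of the optimum independent of $K$ and of the draft length was known.

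We settle this question with the idea behind Retrace (Munos et al., 2016). When importance weights are truncated, the mass removed at each step is non-negative and telescopes along the trajectory. Munos et al. use these masses to weight errors in a value function. We use them as the lengths of intervals that partition $(0,1]$. Each draft then yields a candidate output together with a uniform *score*, and conditioning on the score leaves the law of the text unchanged. We may therefore keep the candidate with the best score. A matching impossibility result shows that the resulting guarantee cannot be improved.

## 1 Notation

Let $\mathcal A$ be a finite alphabet. The models give next-token distributions $\pi(\cdot|y)$ and $\mu(\cdot|y)$ after each string $y$. We suppress the context, write $\pi(y)=\prod_s\pi(y_s|y_{1:s-1})$, and write $ya$ for $y$ followed by $a$. Set
$$\kappa_K:=1-(1-1/K)^K,\qquad H_K:=\sum_{k=1}^K\frac1k .$$

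In one *round*, $K$ drafts of length $L$ are drawn independently from $\mu$. A single target call reveals $\pi(\cdot|y)$ for every prefix $y$ of every draft. A *verifier* outputs a string $X_{1:\tau}$ with $1\le\tau\le L+1$, whose *accepted prefix* $X_{1:\tau-1}$ is a prefix of some draft.

The verifier is *valid* if extending its output to length $L+1$ by fresh samples from $\pi$ gives a string $X$ with law $\pi$. Its *efficiency* is $\mathbb E\tau$. We write $\mathrm{OPT}$ for the largest efficiency of a valid verifier that knows both models completely.

A verifier is *on-path* if it uses only the drafts, its own coins, and the two next-token distributions at prefixes of the drafts. Such a verifier must be valid for every pair of models. This is the setting of Thomas et al. (2026).

**Budgets.** For $\pi(y)>0$ and $|y|\le L$, let
$$D(y):=\mathbb P\big(\tau>|y|\ \big|\ X_{1:|y|}=y\big),\qquad\text{so that}\qquad \mathbb E\tau=\sum_{|y|\le L}\pi(y)D(y).$$
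As Thomas et al. show, every valid verifier satisfies
$$D(ya)\le D(y),\qquad \pi(y)D(y)\le\mathbb P(y\text{ is a prefix of some draft}).\tag{1}$$
The second inequality is immediate. For the first, on the event $\tau\le|y|$ the token after $y$ is a fresh sample from $\pi$. Hence $\mathbb P(\tau\le|y|\mid X_{1:|y|+1}=ya)=1-D(y)$.

## 2 Verification Algorithms

For $\pi(y)>0$, define the running minimum
$$r(y):=\min_{0\le s\le|y|}\frac{\mu(y_{1:s})}{\pi(y_{1:s})}\in[0,1].$$
Within a round we put $\mu(a|y):=0$ when $|y|=L$, because the drafts end there. Thus $r=0$ on strings of length $L+1$. A product containing a factor $\pi(y)=0$ is read as zero.

**Speculative sampling.** The original rule uses one draft and accepts a drafted prefix $y$ with probability $c_1\cdots c_{|y|}$, where $c_s=\min\big(1,\frac{\pi(y_s|y_{1:s-1})}{\mu(y_s|y_{1:s-1})}\big)$. This is the Retrace trace with $\lambda=1$.

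**Block verification.** Munos et al. (2016, Section 4.1) also suggest a history-dependent trace, in which a small coefficient makes room for a later one above 1. Its product $w=c_1\cdots c_{|y|}$ obeys
$$w(\emptyset)=1,\qquad w(ya)=\min\Big(1,\ w(y)\frac{\pi(a|y)}{\mu(a|y)}\Big).\tag{2}$$
The mass removed by truncation is
$$e(y,a):=\big(w(y)\pi(a|y)-\mu(a|y)\big)_+,\qquad e(y):=\sum_a e(y,a).$$
These are the coefficients $(\prod_i c_i)(\pi-\mu c)$ in the contraction proof for Retrace. The same recursion underlies the single-draft rule of Sun et al. (2025), whose budget is $D=r$.

**Token-level rules for several drafts.** SpecTr (Sun et al., 2023), SpecInfer (Miao et al., 2024) and their successors move down the tree of drafts, solving a one-token problem at each node.

**Block-level rules for several drafts.** Traversal verification (Weng et al., 2025) works upward from the leaves. Greedy multi-path block verification, or GBV (Thomas et al., 2026), ranks the drafts lexicographically by their token ratios $\pi/\mu$. It then applies block verification to the winner, with a corrected draft law.

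**Scored verification.** Our algorithm treats each draft $Y$ separately, with independent coins.

1. Scan $y=Y_{1:t}$ for $t=L,L-1,\dots,0$, stopping with probability $\dfrac{e(y)}{1-w(y)+e(y)}$, where $0/0:=1$.
2. At the stopping prefix $y$, draw $a$ with probability $e(y,a)/e(y)$. The *candidate* is $ya$.
3. Draw its *score* uniformly from the interval $(r(ya),\,r(y)]$.

**The output is the candidate with the smallest score.**

Steps 1 and 2 are block verification. Step 3 and the selection rule are what we add. The algorithm is on-path and takes $O(KL|\mathcal A|)$ operations, which is linear in the size of its input.

| Verifier | Worst-case value of $\mathbb E\tau/\mathrm{OPT}$ | Shown in |
|---|---|---|
| Block verification of one draft | at most $1/K$ | Section 5 |
| Token-level rules | at most $1/K$ | Section 5 |
| Traversal verification, GBV | at most $1/K$ | Section 5 |
| Any on-path verifier | at most $\kappa_K$ | Theorem 3 |
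| Scored verification | exactly $\kappa_K$ | Theorems 2 and 3 |

*Table 1: Guarantees with $K$ independent drafts. The worst case is over models and draft lengths.*

## 3 Analysis of Scored Verification

We first find the law of one round, then show that its guarantee is the best possible, and finally count calls over a whole generation.

### 3.1 One round

**Theorem 1.** *The output of scored verification and its score have the same joint law as the following pair $(X_{1:\tau},U)$. Draw $X\sim\pi$ of length $L+1$, draw an independent $U$ with $\mathbb P(U\le u)=1-(1-u)^K$, and set*
$$\tau=\min\{t:\ r(X_{1:t})<U\}.\tag{3}$$
*In particular, scored verification is valid, and its budget is*
$$D(y)=1-\big(1-r(y)\big)^K.\tag{4}$$

The proof uses two facts about the trace, which are established in Appendix A. The second is essentially the analysis of Sun et al. (2025).

**Lemma 1.** *Let $|y|\le L$ and $\mu(y)>0$.*

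*(a) For every token $a$, $\ \mu(y)e(y,a)=\pi(ya)\big(r(y)-r(ya)\big)$.*

*(b) Given that a draft begins with $y$, its scan stops at $y$ with probability $e(y)$.*

*Proof (Theorem 1).* Consider one draft. By Lemma 1, its candidate equals $ya$ with probability
$$\pi(ya)\big(r(y)-r(ya)\big).$$
This formula also holds when $\mu(y)=0$, since it then gives zero. Step 3 spreads this mass evenly over an interval of length $r(y)-r(ya)$. Hence
$$\mathbb P(\text{candidate}=ya,\ \text{score}\in du)=\pi(ya)\,\mathbb I\{r(ya)<u\le r(y)\}\,du.\tag{5}$$

Along any string $X$ in the support of $\pi$, the function $r$ decreases from 1 to 0. So for each $u\in(0,1]$ there is exactly one $t$ with $r(X_{1:t})<u\le r(X_{1:t-1})$. The right side of (5) is therefore $P_u(ya)\,du$, where $P_u$ is the law of a sample from $\pi$ stopped when $r$ first falls below $u$. In other words, the score is uniform, and given the score $u$ the candidate has law $P_u$.

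The $K$ candidate–score pairs are independent, and the selection depends only on the scores. Thus the smallest score $U$ is a minimum of $K$ uniform variables, and given $U$ the output has law $P_U$. This proves (3).

Given $U$, the time $\tau$ is a stopping time of $X$. Extending the output by fresh samples therefore gives law $\pi$, whatever the value of $U$. Finally, $D(y)=\mathbb P(U\le r(y))$. ∎

**Theorem 2.** *Let $D'$ be the budget of any valid verifier. Then $D(y)\ge\kappa_KD'(y)$ for every $y$. Consequently, scored verification satisfies*
$$\mathbb E\tau\ \ge\ \kappa_K\,\mathrm{OPT}.$$
*The comparison still holds if the other verifier receives $K$ arbitrarily correlated drafts, each with law $\mu$.*

*Proof.* By (1) and a union bound, every prefix $z$ of $y$ gives
$$D'(y)\le D'(z)\le K\mu(z)/\pi(z).$$
Hence $D'(y)\le\min(1,Kr(y))$. The function $r\mapsto1-(1-r)^K$ is increasing and concave on $[0,1]$, vanishes at 0, and equals $\kappa_K$ at $1/K$. It is therefore at least $\kappa_K\min(1,Kr)$. Multiplying by $\pi(y)$ and summing gives the bound on efficiency. ∎

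**Remark 1.** Since the comparison holds at each prefix, it also holds for $\mathbb E f(\tau)$ with any non-negative, non-decreasing $f$. By (4), adding a draft never lowers any budget.

### 3.2 The limit of on-path information

A verifier sees each draft in full, so one might hope to beat $\kappa_K$ by favouring drafts that agree with the target for a long time. Validity prevents this.

**Theorem 3.** *Let $K\ge2$, $d\ge1$, $L=4^d$ and $\mathcal A=\{0,1\}$. For every valid on-path verifier there are models $\pi,\mu$ on which*
$$\mathbb E\tau\ \le\ \Big(\kappa_K+\frac{2d+4}{2^d}\Big)\mathrm{OPT}.$$
*This holds even if the verifier knows $\mu$ completely and has unlimited computation.*

The reason is that one draft cannot tell a prefix whose continuations are all good from a prefix with a single good continuation. In the second case, (1) forbids favouring that continuation.

*Proof.* Put $m=2^d$. We define one draft model $\mu$ and a family of targets $\pi_S$, indexed by sets $S$ of strings of length $2d+1$.

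- Tokens $1,\dots,d$ and $d+2,\dots,2d+1$ are fair bits under all the models.
- Token $d+1$ equals 1 with probability $1/K$ under $\mu$, and always under $\pi_S$.
- From position $2d+2$ on, $\mu$ emits 0. The target $\pi_S$ emits 0 if the first $2d+1$ tokens form a string in $S$, and emits 1 otherwise.

Call a string of length $d+1$ ending in 1 a *stem*. There are $m$ stems $u$, each with $m$ extensions $v$ of length $2d+1$. For every $S$,
$$\pi_S(u)=\frac1m,\qquad \mu(u)=\frac1{Km},\qquad \pi_S(v)=\frac1{m^2},\qquad \mu(v)=\frac1{Km^2}.$$

Let $A_S(y)$ be the probability, under target $\pi_S$, that the accepted prefix begins with $y$. Run the verifier on all these targets with the same drafts and coins. Because it is on-path, its outputs for $S$ and $S'$ agree unless some draft begins with a string in the symmetric difference of $S$ and $S'$.

**No good continuation.** Accepting a stem requires a draft whose token $d+1$ is 1. Thus $\sum_uA_\emptyset(u)\le\kappa_K$. Fix a stem $u$ with $A_\emptyset(u)\le\kappa_K/m$.

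**One good continuation.** Let $v$ extend $u$. Some draft begins with $v$ with probability at most $m^{-2}$, so
$$A_{\{v\}}(u)\le\frac{\kappa_K}m+\frac1{m^2}.$$
The verifier is valid for $\pi_{\{v\}}$, so its budget at $v$ is at most its budget at $u$. This gives
$$A_{\{v\}}(v)\le\frac1mA_{\{v\}}(u)\le\frac{\kappa_K}{m^2}+\frac1{m^3}.\tag{6}$$

**All continuations good.** Now let $S$ consist of all $m$ extensions of $u$. Suppose $v$ is accepted under $S$ but not under $\{v\}$. Then one draft begins with $v$ and a different draft begins with $u$. This has probability at most $K(K-1)\mu(v)\mu(u)\le m^{-3}$. Adding this to (6) and summing over $v$,
$$\sum_{v\in S}A_S(v)\le\frac{\kappa_K}m+\frac2{m^2}.$$
If $\tau>2d+2$, the output has a drafted 0 at position $2d+2$. By validity, it almost surely begins with a string in $S$. Since $L=m^2$,
$$\mathbb E\tau\le2d+2+L\sum_{v\in S}A_S(v)\le\kappa_Km+2d+4.\tag{7}$$

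**The optimum for this target.** A verifier that knows $u$ can select the first draft beginning with $u$, or draft 1 if there is none. Let $\nu$ be the law of the selected draft. Then
$$p:=\nu(u)=1-\Big(1-\frac1{Km}\Big)^K\in\Big[\frac1m-\frac1{2m^2},\ \frac1m\Big].$$
For a proper prefix $z$ of $u$, the selected draft begins with $z$ whenever draft 1 does, so $\nu(z)\ge\mu(z)=\pi_S(z)$. After $u$, the conditional laws of $\nu$ and $\pi_S$ agree up to length $L$.

Apply Theorem 1 with a single draft of law $\nu$. This gives a valid verifier with budget $mp$ on $u$ and on all its extensions in the support of $\pi_S$. Counting these strings and the empty one,
$$\mathrm{OPT}\ge1+(L-d)p\ge1+m-\frac12-\frac dm\ge m.$$
Together with (7), this proves the theorem. ∎

Letting $d\to\infty$, Theorems 2 and 3 show that **the best worst-case ratio of an on-path verifier is exactly $\kappa_K$.**

### 3.3 A whole generation

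A guarantee for one round does not by itself bound the total number of calls, since different verifiers restart at different places. Some methods also give up validity within a round and compensate in later rounds. We therefore compare with a wider class.

**Definition 1.** A *lossless scheme* generates $n$ tokens in rounds. In each round it draws $K$ drafts of length $L$. Given the whole history, each draft has the law of $\mu$ continued from the committed text. The scheme then commits a prefix of one draft, followed by one arbitrary token. It may know $\pi$ completely and keep any memory. We require only that its first $n$ tokens have law $\pi$. It has *independent drafts* if the drafts of a round are independent given the history.

Let $N$ be the number of rounds that scored verification takes to produce $n$ tokens, and let $N'$ be the number taken by a lossless scheme.

**Theorem 4.** *For all models and all $n,L,K$, we have $\mathbb EN\le2\,\mathbb EN'$. If the scheme has independent drafts, then*
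$$\mathbb EN\le\Big(\frac32+\frac1{K+1}\Big)\mathbb EN'.$$

By Theorem 1, our rounds can be viewed as cuts placed in a text drawn from $\pi$. The proof, in Appendix B, places these cuts in the text produced by the other scheme and counts how many fall within each of its rounds.

When draft length is not a constraint, a sharper statement holds. It is proved in Appendix C.

**Theorem 5.** *Suppose that $L\ge n$ and that $\pi(a|y)\le e^\beta\mu(a|y)$ for all $y,a$. Let $\Delta$ be the divergence $\mathrm{KL}(\pi\|\mu)$ on strings of length $n$. For every lossless scheme with independent drafts,*
$$\mathbb EN\le1+\Big(1+\frac\beta{H_K}\Big)\mathbb EN'.$$
*Moreover,*
$$\mathbb EN'\ge\frac{\Delta}{H_K+\beta},\qquad\qquad \mathbb EN\le1+\frac{\Delta+\ln(2\Delta+2)}{H_K}.$$

Thus, when $\beta\ll H_K\ll\Delta$, the least possible number of calls is $(1+o(1))\Delta/H_K$, and scored verification attains it.

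## 4 Discussion of the results

### 4.1 Choice of the selection rule

**Validity.** Keeping the longest candidate would be invalid. Take $L=1$, $K=2$, $\pi=(\frac12,\frac12)$ and $\mu=(1,0)$. The longest candidate then begins with the first symbol with probability $3/4$. The score avoids this bias because it only determines where a sample from $\pi$ is interrupted.

**Dependence on $r$.** The function in (4) cannot be raised at any point. Let $\pi$ be $\mu$ conditioned on the first token lying in a set of mass $\rho$. Then $r=\rho$ on all supported strings of lengths 1 to $L$. No verifier can accept a token unless some draft starts in that set, which has probability $1-(1-\rho)^K$.

### 4.2 Other topics of discussion

**Other ways of drafting.** The competitors in Theorem 2 and in the first bound of Theorem 4 include every draft tree with $K$ leaves whose root-to-leaf paths each have law $\mu$. Theorem 2 also covers drafts from different models $\mu_1,\dots,\mu_K$, provided that we draft from their uniform mixture.

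**Related ideas.** The constant $\kappa_K$ appears in the one-token guarantee of Sun et al. (2023). Selecting by a smallest random score is familiar from Poisson and Gumbel couplings (Li and El Gamal, 2018), which Rowan, Phan and Khisti (2025) apply to lists of drafts. The single-draft law (5) is a discrete relative of the decomposition of a path at its maximum (Williams, 1974).

**Verification with later correction.** SpecTr-GBV (2026), which we cite from memory, gives an acceptance formula shaped like (4), with the final likelihood ratio in place of the running minimum. It builds on a form of block verification that modifies the target in later rounds. Lossless methods of that kind fall under Definition 1.

**Open questions.** We do not know the best constant in Theorem 4. We also leave open the best on-path guarantee when the verifier must use a prescribed draft tree, or drafts sampled without replacement.

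## 5 A Worked Comparison

We report no experiments. The following example establishes the $1/K$ entries of Table 1.

Let the first token be uniform over $m$ symbols under $\mu$. Under $\pi$, give these symbols probabilities $(1+\varepsilon_i)/m$, where the $\varepsilon_i$ are distinct, sum to zero, and satisfy $|\varepsilon_i|\le1/m$. Let the second token be a fixed symbol under $\pi$, to which $\mu$ gives probability $1/K$. After that, the two models agree. We let $m\to\infty$, so that the drafts have distinct first tokens with probability tending to one.

In this limit, each earlier method settles on a draft independently of the second tokens:

- A token-level rule does so when it fixes the first token.
- GBV does so because the first ratio decides its ranking.
- Traversal verification leaves its first draft only if block verification rejects that draft entirely. By Lemma 1, this has probability $e(\emptyset)\to0$.

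These methods, like block verification of one draft, get past the second token with limiting probability at most $1/K$. Their limiting efficiency is at most $2+(L-1)/K$.

By (4), the efficiency of scored verification tends to $2+(L-1)\kappa_K$. This is also the limit of $\mathrm{OPT}$, since passing the second token requires some draft to contain it. For $K=4$ and $L=8$, the two values are $3.75$ and $6.79$. Letting $L\to\infty$ bounds the ratio of the earlier methods by $1/(K\kappa_K)$.

To obtain the bound $1/K$, give the second token draft probability $\rho$ instead. The same argument bounds their ratio, as $L\to\infty$, by $\rho/(1-(1-\rho)^K)$, which tends to $1/K$ as $\rho\to0$.

**Conclusion.** The mass removed by a truncated trace provides a score on which drafts can be compared without biasing the output. Keeping the best score gives the optimal worst-case guarantee among on-path verifiers.

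## A Proof of Lemma 1

(a) We show by induction that $\mu(y)w(y)=\pi(y)r(y)$. Both sides equal 1 at the empty string. Assuming the identity at $y$,
$$\min\big(\mu(ya),\ \mu(y)w(y)\pi(a|y)\big)=\min\big(\mu(ya),\ \pi(ya)r(y)\big)=\pi(ya)r(ya).\tag{8}$$
When $\mu(ya)>0$, the left side is $\mu(ya)w(ya)$ by (2), which completes the induction.

Equation (8) holds for every $a$. Subtracting it from $\mu(y)w(y)\pi(a|y)=\pi(ya)r(y)$ gives (a).

(b) Let $T$ be the index at which the scan stops. We show by backward induction on $t=|y|$ that $\mathbb P(T\ge t\mid Y_{1:t}=y)=w(y)$. For $t<L$, the induction hypothesis gives
$$\mathbb P(T>t\mid Y_{1:t}=y)=\sum_a\min\big(\mu(a|y),\ w(y)\pi(a|y)\big)=w(y)-e(y).$$
For $t=L$ the same identity holds, with all three expressions zero.

The scan thus reaches $y$ with conditional probability $1-w(y)+e(y)$, and stops there with conditional probability $e(y)$. Adding $e(y)$ to the display completes the induction. In particular, step 2 is almost surely well defined. ∎

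## B Proof of Theorem 4

**Rounds as cuts.** For a text $x$, let
$$\ell_x(s,t):=\sum_{i=s+1}^t\ln\frac{\pi(x_i|x_{1:i-1})}{\mu(x_i|x_{1:i-1})}.$$
Here $\mu$ is the draft model itself, without the end-of-draft convention of Section 2. Let $\Lambda_1,\Lambda_2,\dots$ be independent copies of $\Lambda=-\ln U$. Each is a maximum of $K$ independent standard exponential variables, so
$$\mathbb E\Lambda=H_K,\qquad \mathbb Ee^{-\Lambda}=\frac1{K+1}.$$
Define cuts by $\sigma_0=0$ and
$$\sigma_i=\min\big\{t>\sigma_{i-1}:\ \ell_x(\sigma_{i-1},t)>\Lambda_i\ \text{ or }\ t=\sigma_{i-1}+L+1\big\}.\tag{9}$$

By Theorem 1, a round amounts to drawing a score and then sampling from $\pi$ until rule (9) stops. The law of the score does not depend on the context, so all scores may be drawn in advance. Hence $N$ has the law of $\#\{i\ge0:\sigma_i<n\}$, where $x\sim\pi$ is independent of $(\Lambda_i)$.

We take $x$ to be the text produced by the other scheme, and draw $(\Lambda_i)$ independently of its entire run.

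**Cuts within one round of the other scheme.** Let $\mathcal F_j$ be its history before round $j$, and let $u_j$ be the number of tokens committed by then, capped at $n$. Set
$$N_j:=\#\{i:\ u_j\le\sigma_i<u_{j+1}\},$$
so that $N=\sum_jN_j$.

Condition on $\mathcal F_j$, with $u_j<n$, and let $I=\min\{i:\sigma_i\ge u_j\}$. The event $I=i$ is determined by $x_{1:u_j}$ and $\Lambda_1,\dots,\Lambda_i$. Therefore $S_m:=\Lambda_{I+1}+\dots+\Lambda_{I+m}$ is a sum of $m$ independent copies of $\Lambda$.

Now condition also on all the $\Lambda_i$, which leaves the law of the drafts unchanged. Apply (9) to the committed text followed by draft $k$, and let $s_k$ be the resulting position of cut $I$. This is a stopping time of that draft. Let $M_k$ be the largest value of $\ell(s_k,t)$ along the draft for $s_k\le t\le u_j+L$. Put $M_k=0$ if the cut is not reached by position $u_j+L$.

From time $s_k$ on, the likelihood ratio is a non-negative supermartingale under $\mu$ that starts at 1. Ville's maximal inequality gives
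$$\mathbb P\big(M_k>z\mid\mathcal F_j,(\Lambda_i)\big)\le e^{-z}\qquad(z\ge0).\tag{10}$$

Suppose $N_j\ge m+1$ for some $m\ge1$. Then
$$u_j\le\sigma_I<\dots<\sigma_{I+m}\le u_{j+1}-1\le u_j+L.$$
Up to position $u_{j+1}-1$, the text follows one of the drafts, say draft $k$. None of these $m$ gaps has length $L+1$, so each ends by crossing its threshold. Hence $M_k>S_m$. By (10) and a union bound,
$$\mathbb P(N_j\ge m+1\mid\mathcal F_j)\le K\,\mathbb Ee^{-S_m}=\frac K{(K+1)^m}.$$
Summing over $m\ge1$ gives $\mathbb E[N_j\mid\mathcal F_j]\le2$.

**Independent drafts.** In this case the $M_k$ are conditionally independent. The term $m=1$ is then at most $\mathbb E[1-(1-U)^K]$. This equals $1/2$, because it is the distribution function of $U$ evaluated at $U$. The terms $m\ge2$ sum to at most $1/(K+1)$. Thus
$$\mathbb E[N_j\mid\mathcal F_j]\le\frac32+\frac1{K+1}.$$

Both claims follow by summing over $j$, since $\sum_j\mathbb P(u_j<n)=\mathbb EN'$. ∎

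## C Proof of Theorem 5

We keep the notation of Appendix B. Let $G=\max_{0\le t\le n}\ell_x(0,t)$ and $g=\mathbb E_\pi G$.

**Upper bound on $\mathbb EN$.** Since $L\ge n$, every cut $\sigma_i<n$ with $i\ge1$ is a threshold crossing. Hence $N\le J$, where $J$ is the least $m\ge1$ with $\Lambda_1+\dots+\Lambda_m\ge G$.

The density $Ke^{-z}(1-e^{-z})^{K-1}$ of $\Lambda$ is log-concave, so its hazard rate is non-decreasing. It follows that $\mathbb E[\Lambda-z\mid\Lambda\ge z]\le H_K$ for all $z\ge0$. The expected overshoot of the sum above $G$ is therefore at most $H_K$. Wald's identity, applied given $x$, yields $H_K\,\mathbb E[J\mid x]\le G+H_K$. Thus
$$\mathbb EN\le1+g/H_K.\tag{11}$$

**Lower bound on $\mathbb EN'$.** Let $W_j\ge0$ be the largest log-likelihood ratio, measured from position $u_j$, over all prefixes of the drafts in round $j$ of the other scheme. By Ville's inequality and independence, $W_j$ is stochastically dominated, given $\mathcal F_j$, by a maximum of $K$ independent standard exponentials. So $\mathbb E[W_j\mid\mathcal F_j]\le H_K$.

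Only the last token committed in a round can leave the drafts. Hence $\ell_x(u_j,t)\le W_j+\beta$ for $u_j\le t\le u_{j+1}$. Summing over rounds gives $G\le\sum_{j\le N'}(W_j+\beta)$, and so
$$g\le(H_K+\beta)\,\mathbb EN'.\tag{12}$$

**Comparison of $g$ with $\Delta$.** We have $\Delta=\mathbb E_\pi\ell_x(0,n)\le g$. For the other direction, let $z\ge1$. Summing over the first prefixes whose likelihood ratio exceeds $z$ shows that $\mu(e^G>z)\le\pi(e^G>z)/z$. Therefore
$$\mathbb E_\mu e^G\le1+\int_1^\infty\frac{\pi(e^G>z)}z\,dz=1+g.$$
By Jensen's inequality,
$$g-\Delta\le\ln\mathbb E_\pi e^{G-\ell_x(0,n)}\le\ln\mathbb E_\mu e^G\le\ln(1+g).$$
Since $\ln(1+g)\le(1+g)/2$, this gives $g\le2\Delta+1$. Substituting back,
$$\Delta\le g\le\Delta+\ln(2\Delta+2).\tag{13}$$

The three claims follow from (11), (12) and (13). ∎
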